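# Projection on an Ellipsoid of Infinite Spectral Radius: Maximal Discs Stall Where Smaller Discs Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai's algorithms project a point $a$ on an ellipsoid by working in 2-dimensional sections, without using the spectral radius of the matrix $A$. We ask whether they still converge when this radius is infinite. We consider centred ellipsoids in a Hilbert space with $A\ge I$, the radial starting point, and points satisfying $\|A^ja\|\le Bm_1\cdots m_j$ with $m_j$ nondecreasing. The maximal 2-dimensional inside ball algorithm, the sequential 2-dimensional projection algorithm and their undamped hybrids converge for all such problems if and only if $\sum 1/m_j=\infty$. We then propose a monotone algorithm of the same form, which uses the numbers $m_j$ to choose smaller inside discs. If $m_j$ grows at most polynomially, it converges whenever $\sum m_j^{-1/2}=\infty$. This condition is necessary for every method whose iterates are polynomials in $A$ applied to $a$. On a compact ellipsoid we exhibit a point for which the first group of algorithms fails, while the error of the new one decays faster than every power of the iteration number.

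## 1. Introduction

Let $A\ge I$ be a self-adjoint, possibly unbounded, operator on a real Hilbert space. We study the problem

$$\min\ \|x-a\|\quad\text{s.t.}\quad x\in\mathcal E:=\{x:\ q(x)\le1\},\qquad q(x)=\|A^{1/2}x\|^2, \tag{1.1}$$

where $q(a)>1$. Any centred ellipsoid in $\mathcal R^n$ has this form after scaling.

Lin and Han [9] solve (1.1) in $\mathcal R^n$ by placing a ball inside $\mathcal E$ at the current boundary point. This needs a bound on the spectral radius $\rho(A)$. Dai [4] removed that requirement. His Algorithm 1 uses the largest disc inside a plane section of $\mathcal E$, and his Algorithm 2 projects exactly on the section. His Algorithms 3 and 4 mix the two. However, $\rho(A)$ reappears in the linear convergence constant of [4]. The analyses known to us of other approaches, such as the Lanczos method [5] and the alternating direction method [6], also assume that $A$ is bounded.

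Are Dai's algorithms really free of the spectral radius? If $\rho(A)=\infty$, as for a Sobolev ball in $L^2$, then $\mathcal E$ contains no ball and the Lin-Han algorithm is undefined. Plane sections still contain discs, so Dai's algorithms can be run whenever $a$ lies in the domain of every power of $A$. We measure this smoothness by

$$\|A^ja\|\le B\,m_1m_2\cdots m_j\quad(j\ge0),\qquad 1\le m_1\le m_2\le\cdots. \tag{1.2}$$

The answer involves two thresholds.

- If $\sum1/m_j=\infty$, all four algorithms converge, with a rate in which $\rho(A)$ does not occur (Theorem 3). If $\sum1/m_j<\infty$, then Algorithms 1–3 and all undamped hybrids fail for some $a$ satisfying (1.2), on one fixed compact ellipsoid (Corollary 7).
- If $\sum m_j^{-1/2}=\infty$ and $m_j$ grows at most polynomially, a suitable sequence of *smaller* inside discs converges (Theorem 9). If $\sum m_j^{-1/2}<\infty$, there is a problem satisfying (1.2) on which no method with iterates $p(A)a$, $p$ a polynomial, converges (Theorem 10).

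Thus, within polynomially growing $m_j$, Dai's iteration can reach every class (1.2) that the Lanczos method can reach. It does so without search directions from earlier iterations and with a decrease of the distance at every step. But it cannot do so with the largest disc, which was the guiding choice in [4].

The two series are classical. They define quasi-analytic vectors [12] and Stieltjes vectors [11], and go back to Carleman's conditions for the moment problem [2]. For linear equations, Caruso and Michelangeli [3] study conjugate gradients with an unbounded operator, and Velikanov and Yarotsky [14] study steepest descent under spectral conditions with a bounded one. Here the iterates are confined to a curved surface. Our failure proof adapts Akaike's monotonicity argument [1] to this situation. The new algorithm borrows arcsine steps generated by the golden ratio from Zhigljavsky, Pronzato and Bukina [15], and the idea of stable ordering from Lebedev and Finogenov [8]. See [10] for recent Chebyshev schedules for non-quadratic functions with Lipschitz derivatives.

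Section 2 collects estimates for one iteration. Sections 3 and 4 establish the first threshold, and Sections 5 and 6 the second. Open points are listed in Section 7.

## 2. The General Algorithm in a Hilbert Space

The solution of (1.1) is $x^*=(I+\mu A)^{-1}a$, where $\mu>0$ is determined by $q(x^*)=1$. Put $d_*=\|a-x^*\|$. Since $\|Ax^*\|\ge1$, we have $\mu\le d_*\le\|a\|\le q(a)^{1/2}$. In Sections 2 and 3, the positive constants $c,C,C_1,C_2$ depend only on $q(a)$, $d_*$ and the number $\tau$ in (2.4).

We always start from $x_0=q(a)^{-1/2}a$. At a point $x_k$ with $q(x_k)=1$, define

$$u_k=Ax_k,\quad v_k=a-x_k,\quad d_k=\|v_k\|,\quad \sigma_k=\frac{\langle u_k,v_k\rangle}{d_k^2},\quad z_k=u_k-\sigma_kv_k,\quad \zeta_k=\|z_k\|.$$

Given $\gamma_k>0$, the General Algorithm of [4] moves to the first point of $\mathcal E$ on the ray from $a$ through $x_k-\gamma_ku_k$:

$$x_{k+1}=a-\eta_k(v_k+\gamma_ku_k). \tag{2.1}$$

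Because $x_k$ is such a first point, $\sigma_k\ge0$. Also $\sigma_kd_k^2=\langle x_k,Aa\rangle-1\le q(a)^{1/2}$, so $\sigma_k\le C$.

Let $e=x_k-x^*$. From $q(x_k)=q(x^*)$ we get $\langle u_k,e\rangle=-\langle Ax^*,e\rangle=q(e)/2$. Hence

$$F_k:=d_k^2-d_*^2=\|e\|^2+\mu q(e),$$

and $F_k\to0$ if and only if $x_k\to x^*$. Moreover $\langle v_k,e\rangle\le0$, so $\langle z_k,e\rangle\ge q(e)/2$. Since $\|e\|^2\le q(e)$, this gives

$$\zeta_k^2\ge cF_k. \tag{2.2}$$

If $z_k=0$, the algorithm has found $x^*$ and stays there. We assume below that $z_k\neq0$.

Let $\mathcal E_k$ be the section of $\mathcal E$ by the plane $a+\mathrm{Span}\{v_k,z_k\}$, and let $A_k$ be the compression of $A$ to $\mathrm{Span}\{v_k,z_k\}$. Algorithm 1 takes $\gamma_k^{(1)}=1/\rho(A_k)$. For $\gamma\le\gamma_k^{(1)}$, the disc with centre $x_k-\gamma u_k$ and radius $\gamma\|u_k\|$ lies in $\mathcal E_k$ [4, Section 4]. Put $R_k=q(z_k)/\zeta_k^2$. The diagonal entries and the trace of $A_k$ show that

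$$1\le R_k\le 1/\gamma_k^{(1)}\le R_k+q(v_k)/d_k^2\le R_k+C. \tag{2.3}$$

Algorithm 2 takes the value $\gamma_k^{(2)}$ for which $x_{k+1}$ is the projection of $a$ on $\mathcal E_k$. Algorithms 1–4 all satisfy, for some $\tau\in(0,1]$,

$$\tau\min(\gamma_k^{(1)},\gamma_k^{(2)})\le\gamma_k\le\max(\gamma_k^{(1)},\gamma_k^{(2)}). \tag{2.4}$$

We call a rule *undamped* if (2.4) holds with $\tau=1$. This covers Algorithms 1–3 and arbitrary convex combinations of $\gamma_k^{(1)}$ and $\gamma_k^{(2)}$.

We now drop the index $k$ and mark the new point by $+$. Write

$$w=x-x_+=tz-\epsilon v,\qquad \Delta=d^2-d_+^2 .$$

For the step (2.1),

$$t=\eta\gamma,\qquad 1-\eta=\epsilon+t\sigma,\qquad \alpha:=\frac t{1-\epsilon}=\frac{\gamma}{1+\gamma\sigma}. \tag{2.5}$$

For any point $x_+$ of the plane with $q(x_+)=1$, direct calculation gives

$$q(w)=2\langle u,w\rangle=2(t\zeta^2-\epsilon\sigma d^2), \tag{2.6}$$

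$$\langle v_+,w\rangle=\|w\|^2-\epsilon d^2=t^2\zeta^2-\epsilon(1-\epsilon)d^2,\qquad \Delta=\epsilon d^2-\langle v_+,w\rangle. \tag{2.7}$$

**Lemma 1** *The value $\gamma^{(2)}$ exists and is positive. For $0<\gamma\le\max(\gamma^{(1)},\gamma^{(2)})$, the step (2.1) exists, $\eta$ and $\epsilon$ lie in $(0,1)$, and*

$$t\zeta^2\le C\epsilon,\qquad \epsilon d^2\le\Delta. \tag{2.8}$$

*Under (2.4) we also have $\Delta\ge\tau\Delta^{(1)}$, where $\Delta^{(1)}$ is the decrease given by $\gamma^{(1)}$.*

**Proof** First let $\gamma=\gamma^{(1)}$. Then $q(x-\gamma u)\le1-\gamma\|u\|^2<1$, so the step exists and $0<\eta<1$. By (2.6), $2\langle\gamma u,w\rangle\le\|w\|^2$. Since $\gamma u=w+(1/\eta-1)v_+$, it follows that $\langle v_+,w\rangle\le0$. Then (2.7) gives $0<\epsilon<1$ and $\Delta\ge\epsilon d^2$.

As $\alpha\le1/R$, we have $q(x-\alpha z)\le1-\alpha\zeta^2$. Convexity of $q$ at $x_+=\epsilon a+(1-\epsilon)(x-\alpha z)$ now gives $t\zeta^2\le(q(a)-1)\epsilon$.

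Next let $x_+$ be the projection of $a$ on the section. Then $w\ne0$, $\langle v_+,w\rangle\le0$, and $z_+$ is orthogonal to $v$ and $z$. From (2.7) and (2.6) we obtain in turn $\epsilon>0$, $t>0$ and

$$t\sigma\epsilon d^2<t^2\zeta^2\le\epsilon(1-\epsilon)d^2 .$$

So $\eta:=1-\epsilon-t\sigma\in(0,1)$, and $x_+$ has the form (2.1) with $\gamma^{(2)}=t/\eta$. Further,

$$0=\langle u+u_+,w\rangle=t\zeta^2-\epsilon\sigma d^2+\sigma_+\langle v_+,w\rangle\ge t\zeta^2-(\sigma+\sigma_+)\epsilon d^2 .$$

Thus (2.8) holds for $\gamma^{(2)}$.

Now let $\gamma\le\gamma'\in\{\gamma^{(1)},\gamma^{(2)}\}$, and use primes for the step with $\gamma'$. The ray for $\gamma$ meets the chord $\{x-\xi w':0<\xi\le1\}\subset\mathcal E$ where $\xi t'=\alpha(1-\xi\epsilon')$. This $\xi$ satisfies $\xi\ge\alpha/\alpha'\ge\gamma/\gamma'$. Hence the step exists, with $1>\epsilon\ge\xi\epsilon'$ and $t\le\xi t'$. In particular $\epsilon/t\ge\epsilon'/t'$, and $0<\eta<1$ by (2.5). By (2.7), the inequalities (2.8) can be written as $\zeta^2\le C\epsilon/t$ and $\alpha\zeta^2\le d^2\epsilon/t$. So they pass from $\gamma'$ to $\gamma$.

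Convexity of the squared distance along the chord gives $\Delta\ge(\gamma/\gamma')\Delta'\ge(\gamma/\gamma')\Delta^{(1)}$. This proves the last claim for $\gamma\le\min(\gamma^{(1)},\gamma^{(2)})$. If $\gamma$ lies between $\gamma^{(1)}$ and $\gamma^{(2)}$, its ray meets the chord joining the two corresponding new points, so $\Delta\ge\Delta^{(1)}$. *q.e.d.*

The iterates are $x_k=p_k(A)a$, where $p_0=q(a)^{-1/2}<1$ and

$$p_{k+1}(\lambda)=\eta_k(1-\gamma_k\lambda)p_k(\lambda)+1-\eta_k. \tag{2.9}$$

Likewise $z_k=r_k(A)a$ with $r_k=(\lambda+\sigma_k)p_k-\sigma_k$. Put $P_k=\max(1,|p_k|)$ and $g_k=\Delta_k/F_k$. Then $F_{k+1}=(1-g_k)F_k$, and $|r_k(\lambda)|\le C\lambda P_k(\lambda)$ for $\lambda\ge1$.

**Lemma 2** *If $0<\gamma_k\le\max(\gamma_k^{(1)},\gamma_k^{(2)})$, then*

$$\min(\gamma_k,1)\le C_1g_k,\qquad P_{k+1}(\lambda)\le\max(1,C_1g_k\lambda)\,P_k(\lambda)\quad(\lambda\ge1).$$

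*Under (2.4) we also have $g_k\ge c/R_k$.*

**Proof** By (2.8) and (2.2), $\epsilon\le g$ and $t\le Cg$. So $t+1-\eta\le C_1g$ by (2.5). The first two claims follow from

$$\min(\gamma,1)\le t+1-\eta,\qquad \eta|1-\gamma\lambda|+1-\eta\le\max\{1,(t+1-\eta)\lambda\}.$$

For the third, apply the first to $\gamma^{(1)}$ and use (2.3) and $\Delta\ge\tau\Delta^{(1)}$. *q.e.d.*

## 3. Convergence of the Hybrid Projection Algorithms

Lemma 2 says that a high frequency can grow only in proportion to the progress made, and that progress is slow only when high frequencies dominate $z_k$. We now play these two facts against each other. Throughout, $\nu$ denotes the spectral measure of $a$, so that $\|p(A)a\|^2=\int p^2\,d\nu$.

**Theorem 3** *Under (1.2) and (2.4),*

$$F_K\le(Bm_1)^2\exp\Big(-c\sum_{j=2}^{K+1}\frac1{m_j}\Big)\qquad\text{for all }K.$$

**Proof** Assume $F_K>0$. Put $s_k=1/(C_1g_k)$ for $k<K$, and define

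$$\phi(\Lambda)=\sum_{k<K}\log^+\frac{\Lambda}{s_k},\qquad \chi(\Lambda)=\sum_{j=2}^{K+1}\log^+\frac\Lambda{m_j},\qquad L=\frac12\log\frac{(Bm_1)^2}{F_K}.$$

Since $B\ge\|a\|\ge d_0$, we have $2L\ge\log(F_0/F_K)\ge\sum_{k<K}g_k$.

Fix $\Lambda\ge1$, and let $n$ be the number of $j\in[2,K+1]$ with $m_j\le\Lambda$. For $k<n$ and $\lambda\ge\Lambda$, Lemma 2 gives $P_k(\lambda)\le e^{\phi(\Lambda)}(\lambda/\Lambda)^k$. Therefore, by (1.2),

$$\int_{\lambda>\Lambda}\lambda r_k^2\,d\nu\le C\Lambda^3e^{2\phi(\Lambda)}\int(\lambda/\Lambda)^{2n+2}d\nu\le C\Lambda(Bm_1)^2e^{2\phi(\Lambda)-2\chi(\Lambda)}.$$

Dividing by $\zeta_k^2\ge cF_K$, we find that

$$R_k\le\Lambda\big(1+Ce^{2(L+\phi(\Lambda)-\chi(\Lambda))}\big).$$

If $\chi(\Lambda)\ge\phi(\Lambda)+L$, then Lemma 2 yields $s_k\le C_2\Lambda$ for all $k<n$, where we may take $C_2\ge1$.

Consider the continuous function $H(\Lambda)=\chi(\Lambda)-\phi(C_2\Lambda)$. Its right derivative is

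$$\Lambda^{-1}\big(n-\#\{k<K:s_k\le C_2\Lambda\}\big),$$

which is nonpositive wherever $H>L$. Since $H(1)\le0$, we conclude that $H\le L$ on $[1,\infty)$.

The integral $\int_1^\infty\log^+(\Lambda/s)\Lambda^{-2}d\Lambda$ is at most $1/s$, with equality for $s\ge1$. Integrating $H\le L$ against $\Lambda^{-2}d\Lambda$ thus gives

$$\sum_{j=2}^{K+1}\frac1{m_j}\le L+C_1C_2\sum_{k<K}g_k\le CL .$$

This is the assertion. *q.e.d.*

We may always take $B=\|a\|$ and $m_j=\|A^ja\|/\|A^{j-1}a\|$. In effect, the $j$-th iteration then sees only the $j$-th power method estimate of $\rho(A)$. In $\mathcal R^n$ this gives $F_k\le\|Aa\|^2e^{-ck/\rho(A)}$. For fixed $q(a)$ and $d_*$, and smallest eigenvalue $1$, the corresponding exponent in [4, (7.40)] is of order $k/\rho(A)^2$.

## 4. Stalling of the Undamped Algorithms

We use two models.

- **(D)** $A=\mathrm{diag}(1,2,3,\dots)$ on $\ell^2$. Here $\mathcal E$ is compact.
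- **(C)** $A$ is multiplication by $\lambda$ on $L^2(1,\infty)$.

In both, $a(\lambda)=B_0e^{-\omega(\lambda)}$, with any $B_0>0$ such that $q(a)>1$. We call $\omega:[1,\infty)\to(0,\infty)$ *regular* if $\omega(\lambda)=o(\lambda)$, $\omega(\lambda)/\lambda^2$ is nonincreasing, and $\omega(\lambda)/\lambda^\theta$ is nondecreasing for some $\theta>0$.

For regular $\omega$, put $b_k=\min\{\lambda\ge1:\omega(\lambda)\ge k\}$. Then $\omega(b_k)=k$ for large $k$, and

$$b_{k+1}\le Cb_k,\qquad b_k/k\to\infty,\qquad \sum_{k\ge1}\frac1{b_k}=\int_1^\infty\frac{\lfloor\omega(\lambda)\rfloor}{\lambda^2}\,d\lambda. \tag{4.1}$$

In this section, constants may depend on the problem and on the run, but not on $k$.

**Lemma 4** *Let $\omega$ be regular, and let $p(\lambda)=\ell\lambda^k+\cdots$ have degree at most $k$. In both models,*

$$\|Ap(A)a\|\le Cb_k\|p(A)a\|,\qquad \|p(A)a\|\ge c^{k+1}b_k^k|\ell|.$$

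**Proof** Each fixed $k$ is covered by the equivalence of norms in finite dimension, so let $k$ be large. For $\xi\in[0,1)$, put $\|p\|_\xi^2=\sum p(\lambda)^2e^{-2\omega(\lambda)}$, summed over $\lambda\in\{1+\xi,2+\xi,\dots\}$. It suffices to prove both bounds for these norms, uniformly in $\xi$. Model (D) is the case $\xi=0$, and (C) follows by integrating their squares in $\xi$.

Choose $k+1$ lattice points $\lambda_i\in[b_k,3b_k]$ with equal spacing $h=\lfloor b_k/k\rfloor\ge b_k/(2k)$. Since $\omega(\lambda_i)\le9k$, we have $|p(\lambda_i)|\le e^{9k}\|p\|_\xi$. Also

$$\sum_i\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}=\frac{2^k}{h^kk!}\le\Big(\frac{4e}{b_k}\Big)^k .$$

Lagrange interpolation gives $|\ell|\le(C/b_k)^k\|p\|_\xi$, which is the second bound. It also gives $|p(yb_k)|\le(Cy)^k\|p\|_\xi$ for $y\ge3$.

As $\omega(yb_k)\ge y^\theta k$, there is a constant $y_0$ such that $|p(\lambda)|\le e^{\omega(\lambda)/2}\|p\|_\xi$ for $\lambda\ge y_0b_k$. Splitting the sum at $y_0b_k$, we get

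$$\|\lambda p\|_\xi^2\le\Big(y_0^2b_k^2+\sum\lambda^2e^{-\omega(\lambda)}\Big)\|p\|_\xi^2,$$

which is the first bound. *q.e.d.*

In particular, (1.2) holds with $m_j=Cb_j$. The next lemma shows that an undamped run, if it converges, must take short steps at every iteration.

**Lemma 5** *In either model with regular $\omega$, suppose that an undamped rule gives $F_k\to0$. Then $\gamma_k\le C/b_k$.*

**Proof** By (2.9), $r_k$ has degree $k+1$ and leading coefficient $\pm p_0t_0\cdots t_{k-1}$. So $z_k\ne0$ for all $k$. Put $y_k=z_k/\zeta_k$ and $\beta_k=\zeta_{k+1}/(t_k\zeta_k)$. By Lemma 4,

$$\zeta_k\le\|Ax_k\|\le Cb_k,\qquad R_k\le\|Ay_k\|\le Cb_k,\qquad\|A^2y_k\|\le Cb_k^2. \tag{4.2}$$

*Step 1: a perturbed steepest descent recurrence.* The function $\sigma(x)=(\langle x,Aa\rangle-1)/\|a-x\|^2$ is Lipschitz on $\mathcal E$, and $\sigma(x^*)=1/\mu$. Hence $\sigma_k\ge c$ for large $k$. For such $k$, consider any step from $x_k$ allowed by Lemma 1. Then (2.6) gives $\epsilon\le Ct\zeta^2$, and so

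$$|\sigma-\sigma_+|\le C\|w\|\le Ct\zeta(1+\zeta).$$

From $x_+=\epsilon a+(1-\epsilon)x-tz$ and (2.5) we obtain

$$z_+=t(\gamma^{-1}-A)z+\epsilon Aa+(\sigma-\sigma_+)v_+ .$$

The last two terms together have norm at most $Ct\zeta(1+\zeta)$. For $\gamma=\gamma^{(2)}$ we have $z_+\perp z$, so $|1/\gamma^{(2)}-R|\le C(1+\zeta)$. By (2.3), the same bound holds for $\gamma^{(1)}$, and hence for every value between the two. Enlarging $C$ to cover the first few $k$, we have for all $k$, with $\delta_k=C(1+\zeta_k)$,

$$|1/\gamma_k-R_k|\le\delta_k,\qquad \beta_ky_{k+1}=(R_k-A)y_k+f_k,\qquad\|f_k\|\le\delta_k. \tag{4.3}$$

*Step 2: the total perturbation is small.* By (2.8), $\epsilon_k\to0$. Then (2.5), (4.2) and (4.3) give

$$1/t_k=(1/\gamma_k+\sigma_k)/(1-\epsilon_k)\le Cb_k .$$

So $\zeta_k^2\le Cb_k\Delta_k$ by (2.8). Since $\sum\Delta_k\le F_0$, the Cauchy-Schwarz inequality and (4.1) yield

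$$\sum_{k\le K}\delta_k\le C\big(K+\sqrt{Kb_K}\big)=o(b_K). \tag{4.4}$$

*Step 3: $\beta_k$ is almost increasing.* Let $V_k=\|(R_k-A)y_k\|$. Then $|V_k-\beta_k|\le\delta_k$ and $\beta_k\le Cb_k$. By (4.3), $\langle\beta_ky_{k+1},y_k\rangle=\langle f_k,y_k\rangle$. Therefore

$$\begin{aligned}\beta_kV_{k+1}&\ge\langle(R_{k+1}-A)\beta_ky_{k+1},y_k\rangle\\&=\beta_k^2-\beta_k\langle y_{k+1},f_k\rangle+(R_{k+1}-R_k)\langle f_k,y_k\rangle\ \ge\ \beta_k^2-Cb_k\delta_k .\end{aligned}$$

Using $\beta_{k+1}^2\ge2\beta_k\beta_{k+1}-\beta_k^2$, we get $\beta_{k+1}^2\ge\beta_k^2-Cb_k(\delta_k+\delta_{k+1})$. By (4.4),

$$\beta_K^2\ge\max_{k<K}\beta_k^2-o(b_K^2). \tag{4.5}$$

*Step 4: $\beta_k$ is large.* The second bound of Lemma 4, applied to $r_K$, gives

$$\prod_{k<K}\beta_k=\frac{\zeta_K}{\zeta_0\,t_0\cdots t_{K-1}}\ge(cb_K)^K .$$

Together with (4.5), this shows that $V_K\ge cb_K$ for large $K$. Hölder's inequality gives $V_K^3\le\|Ay_K\|^3\le R_K\|A^2y_K\|$, so $R_K\ge cb_K$ by (4.2). Finally, $1/\gamma_K\ge R_K-\delta_K\ge cb_K$ for large $K$. *q.e.d.*

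**Theorem 6** *Let $\omega$ be regular, and use any undamped rule. In both models, $x_k\to x^*$ if and only if*

$$\int_1^\infty\omega(\lambda)\lambda^{-2}\,d\lambda=\infty. \tag{4.6}$$

*In model (C), moreover,*

$$c\exp\Big(-C\sum_{j\le k}\frac1{b_j}\Big)\le F_k\le C\exp\Big(-c\sum_{j\le k}\frac1{b_j}\Big).$$

**Proof** Sufficiency of (4.6) and the upper bound follow from Theorem 3 and (4.1). For the rest we may assume $F_k\to0$, so that Lemma 5 applies.

Put $T_k=\sum_{j<k}\gamma_j$ and $G_k(\lambda)=(1+\mu\lambda)p_k(\lambda)-1$. Then

$$x_k-x^*=G_k(A)x^*,\qquad G_k(-1/\mu)=-1 .$$

For complex $\lambda$, (2.9) gives

$$|p_k(\lambda)|\le\prod_{j<k}\max(1,|1-\gamma_j\lambda|)\le e^{T_k|\lambda|}. \tag{4.7}$$

Suppose that (4.6) fails. Then $\sum\gamma_j<\infty$. By Montel's theorem, a subsequence of $G_k$ converges locally uniformly to an entire function $G$ with $G(-1/\mu)=-1$. Since $x_k\to x^*$, in both models $G$ vanishes at $1,2,3,\dots$.

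For $\mathrm{Re}\,\lambda>0$ we have $\max(1,|1-\gamma\lambda|)\le|1+\gamma\lambda|$. Hence

$$G(\lambda)\,(1+\mu\lambda)^{-1}\prod_j(1+\gamma_j\lambda)^{-1}$$

is holomorphic, bounded and not identically zero in the right half-plane. Its zeros must satisfy the Blaschke condition $\sum\mathrm{Re}\,\lambda/(1+|\lambda|^2)<\infty$. The positive integers do not, a contradiction.

In model (C) we have $\int_1^2G_k^2\,d\lambda\le CF_k$. By (4.7), $|G_k|\le Ce^{CT_k}$ on the disc $|\lambda|\le3+1/\mu$, and $G_k'$ obeys a bound of the same form on $[1,2]$. Thus

$$\max_{[1,2]}G_k^2\le\int_1^2\big(G_k^2+2|G_kG_k'|\big)d\lambda\le CF_k^{1/2}e^{CT_k}.$$

Apply the two-constant theorem [13] in the disc slit along $[1,2]$. For a fixed $\vartheta\in(0,1)$, it gives

$$1=|G_k(-1/\mu)|\le\big(\max_{[1,2]}|G_k|\big)^\vartheta\big(Ce^{CT_k}\big)^{1-\vartheta}.$$

So $F_k\ge ce^{-CT_k}$, and Lemma 5 completes the proof. *q.e.d.*

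**Corollary 7** *Let $1\le m_1\le m_2\le\cdots$. An undamped rule converges for all problems (1.1) that satisfy (1.2) with some $B$ if and only if $\sum1/m_j=\infty$. Otherwise there is one such problem in model (D) on which every undamped rule fails.*

**Proof** In view of Theorem 3, suppose that $\sum1/m_j<\infty$. Take

$$\omega(\lambda)=\lambda^{1/4}+2\sum_j\min\{(\lambda/m_j)^{1/4},(\lambda/m_j)^2\}. \tag{4.8}$$

Termwise integration shows, for $s=1$ and for $s=1/2$, that

$$\sum m_j^{-s}<\infty\quad\Longrightarrow\quad\int_1^\infty\omega(\lambda)\lambda^{-1-s}d\lambda<\infty. \tag{4.9}$$

So (4.6) fails. As $\omega$ is increasing, this also implies $\omega(\lambda)=o(\lambda)$, and $\omega$ is regular with $\theta=1/4$.

Since $\log^+y\le2\min(y^{1/4},y^2)$, we have $\lambda^je^{-\omega(\lambda)}\le m_1\cdots m_j\,e^{-\lambda^{1/4}}$. Thus (1.2) holds in both models, and Theorem 6 applies. *q.e.d.*

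**Example 1.** Let $\mathcal E=\{x:\sum ix_i^2\le1\}$, and let $a\notin\mathcal E$ have entries $a_i=B_0\exp(-i/\log^s(i+9))$, where $0<s\le2$. Algorithms 1–3 converge to the projection if $s\le1$. If $s>1$, they stay at a positive distance from it.

## 5. Small Inside Disc Algorithm

The obstruction in Section 4 comes from the choice of $\gamma_k$. We now keep the iteration (2.1) and the restriction $\gamma_k\le\gamma_k^{(1)}$, but prescribe the discs in advance. Assume (1.2) and

$$m_j\le Dj^D\ \text{ for some }D\ge1,\qquad \Sigma_k:=\sum_{j\le k}m_j^{-1/2}\to\infty. \tag{5.1}$$

Put $\bar m_j=\max(m_j,j)$ and $\bar\Sigma_k=\sum_{j\le k}\bar m_j^{-1/2}$. Let $j_0$ be the last index $j\le k$ with $m_j<j$, or $0$ if there is none. Then $\sqrt{j_0}\le\bar\Sigma_k$, so

$$\Sigma_k\le j_0+\bar\Sigma_k\le\bar\Sigma_k^2+\bar\Sigma_k. \tag{5.2}$$

Let $\Lambda_j=16\bar m_j$. Cut the positive integers into consecutive blocks $I_1,I_2,\dots$, each as short as possible subject to

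$$W_i:=\sum_{j\in I_i}\Lambda_j^{-1/2}\ge4^i .$$

This is possible by (5.2), and $W_i\le4^i+1/4$. For the block $I_i$, define

$$N(s)=\frac2\pi\sum_{j\in I_i}\arcsin\min\big(1,\sqrt{s/\Lambda_j}\big),\qquad s_l=\min\{s:N(s)=l\},\qquad J=8^i .$$

Thus $dN$ is the sum of the arcsine laws on the intervals $[0,\Lambda_j]$. The *$i$-th sweep* is the list of the numbers $1/s_l$, $J<l\le|I_i|$, arranged in increasing order of the fractional part of $l\varphi$, where $\varphi=(\sqrt5-1)/2$.

**Algorithm 5 (small inside disc algorithm)**

*For $i=1,2,\dots$, use the entries of the $i$-th sweep one after another as $\gamma_k$ in (2.1). If the next entry exceeds $\gamma_k^{(1)}$, abandon the sweep and begin the following one.*

Every step uses a disc inside $\mathcal E_k$ and decreases the distance. Since $N(s)\le W_i\sqrt s$, we have

$$s_l\ge s_J\ge J^2/W_i^2\ge4^i/2. \tag{5.3}$$

So the entries tend to zero, and only finitely many sweeps are abandoned at any one iterate.

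For $i\ge2$ and $j\in I_i$, we have $4^{i-1}\le\sum_{h<j}\Lambda_h^{-1/2}\le\sqrt j/2$. Hence $\Lambda_j^{1/2}\ge2\cdot4^i\ge\pi2^i$, and $N(\pi^24^i)\ge2^{i+1}W_i\ge2J$. It follows that

$$\sum_{l>J}1/s_l\ge J/(\pi^24^i)=2^i/\pi^2\qquad(i\ge2). \tag{5.4}$$

A sweep therefore has small entries and a large sum. The purpose of the ordering is to control all products of consecutive factors.

**Lemma 8** *Let $\Pi(\lambda)=\prod(1-\lambda/s_l)$, taken over consecutive entries of the $i$-th sweep. Then $|\Pi(\lambda)|\le1$ for $0\le\lambda\le4^i$. For $\lambda>4^i$, with an absolute constant $C$,*

$$\log|\Pi(\lambda)|\le\sum_{j\in I_i}\log^+\frac{\lambda}{4\bar m_j}+C\log^2\lambda .$$

**Proof** If $\lambda\le2s_J$, every factor has modulus at most $1$. By (5.3) this covers the first claim, and we may assume $\lambda>2s_J\ge4^i$.

The selected indices are those $l>J$ for which the fractional part of $l\varphi$ lies in some interval $U\subset[0,1)$. The classical discrepancy bound [7, Chapter 2, Theorem 3.4] states that the number of $l\le L$ with fractional part in $U$ is $|U|L+O(\log(L+2))$, uniformly in $U$. Let $M(s)$ count the selected $l$ with $s_l\le s$, and put

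$$E(s)=M(s)-|U|\,(N(s)-J).$$

Then $E(s_J)=0$. For $s\ge s_J$ we have $N(s)\le W_i\sqrt s\le4s^{3/2}$, so $|E(s)|\le C\log s$.

Let $\psi(s)=\max\{\log|1-\lambda/s|,\,-3\log\lambda\}$. Integration by parts gives

$$\log|\Pi(\lambda)|\le\int_{s_J}^\infty\psi\,dM=|U|\int_{s_J}^\infty\psi\,dN-\int_{s_J}^\infty E\,d\psi .$$

The variation of $\psi$ on $[s_J,2\lambda]$ is at most $C\log\lambda$, and $|\psi'(s)|\le2\lambda/s^2$ for $s\ge2\lambda$. So the last integral is at most $C\log^2\lambda$ in modulus.

Next we remove the truncation. An interval of length $h$ has $dN$-mass at most $CW_i\sqrt h$. For $y\ge\log2$, the set $\{s>0:|1-\lambda/s|<e^{-y}\}$ is an interval of length at most $4\lambda e^{-y}$. Since $W_i\le2\lambda$,

$$\int\big(\psi-\log|1-\lambda/s|\big)\,dN\le\int_{3\log\lambda}^\infty CW_i\sqrt\lambda\,e^{-y/2}dy\le C .$$

Also $\log|1-\lambda/s|\ge0$ for $0<s\le s_J$. Thus

$$\int_{s_J}^\infty\psi\,dN\le C+\int_0^\infty\log|1-\lambda/s|\,dN .$$

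For the arcsine law on $[0,\Lambda]$, the mean of $\log|1-\lambda/s|$ is $0$ when $\lambda\le\Lambda$. When $\lambda>\Lambda$, it is $2\,\mathrm{arcosh}\sqrt{\lambda/\Lambda}\le\log(4\lambda/\Lambda)$. Summing over $\Lambda=\Lambda_j$ proves the lemma. *q.e.d.*

**Theorem 9** *Under (1.2) and (5.1), Algorithm 5 converges. For every integer $n\ge1$,*

$$F_k\le C_n\Big(1+\sum_{j\le k}m_j^{-1/2}\Big)^{-n},$$

*where $C_n$ depends only on $n$, $B$, $D$, $q(a)$ and $d_*$.*

**Proof** Since $0<\eta_k<1$, induction in (2.9) shows that $p_k(\lambda)$ is a convex combination of

$$p_0\prod_{j=0}^{k-1}(1-\gamma_j\lambda)\qquad\text{and}\qquad\prod_{j=h}^{k-1}(1-\gamma_j\lambda),\quad1\le h\le k .$$

This disposes of the nonlinearity, since we need no further information on the $\eta_k$. Each product splits into runs of consecutive entries from different sweeps, and at most $\log_4\lambda$ sweeps have $4^i<\lambda$. With $\chi(\lambda)=\sum_j\log^+(\lambda/\bar m_j)$, Lemma 8 gives

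$$P_k(\lambda)\le\exp\big(\chi(\lambda/4)+C\log^3\lambda\big)\qquad(\lambda\ge1).$$

By (1.2) and Chebyshev's inequality, $\nu([\lambda,\infty))\le B^2e^{-2\chi(\lambda)}$. By (5.1),

$$\chi(\lambda)-\chi(\lambda/2)\ge\log2\cdot\#\{j:\bar m_j\le\lambda/2\}\ge\log2\cdot\big((\lambda/2D)^{1/D}-1\big).$$

Summing over the intervals $[\lambda,2\lambda)$ with $\lambda=1,2,4,\dots$, we obtain, uniformly in $k$,

$$\|A^nz_k\|^2\le CB^2\sum_\lambda(2\lambda)^{2n+2}\exp\big(2\chi(\lambda/2)-2\chi(\lambda)+C\log^3(2\lambda)\big)\le C_n .$$

Jensen's inequality and (2.2) then give

$$R_k\le(\|A^nz_k\|/\zeta_k)^{1/n}\le C_nF_k^{-1/(2n)}. \tag{5.5}$$

Now consider sweep $i\ge2$. If it is abandoned at $x_k$, then $2\cdot4^{-i}>\gamma_k^{(1)}\ge c/R_k$ by (5.3) and (2.3). So $F_k\le C_n4^{-2ni}$ by (5.5). If it is completed, Lemma 2 and (5.4) show that it multiplies $F$ by at most $\exp(-c2^i)$. In both cases, $F\le C_n4^{-2ni}$ when the sweep ends.

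The first $i$ sweeps use at most $k_i=\max I_i$ iterations. For $k_i\le k<k_{i+1}$ we have $\bar\Sigma_k\le C4^i$. Since $F_k$ is nonincreasing, $F_k\le C_n(1+\bar\Sigma_k)^{-2n}$ for all $k$. The theorem follows from (5.2). *q.e.d.*

**Example 2.** On the ellipsoid of Example 1, let $a\notin\mathcal E$ have entries $a_i=B_0\exp(-i^{2/3})$. By Theorem 6, no undamped rule converges. On the other hand,

$$\lambda^je^{-\lambda^{2/3}/2}\le(3j/e)^{3j/2}\le(3^jj!)^{3/2},$$

so (1.2) holds with $m_j=(3j)^{3/2}$. Then $\Sigma_k\ge ck^{1/4}$, and Algorithm 5 gives $F_k=O(k^{-n})$ for every $n$.

Theorem 9 also has a finite-dimensional consequence. Suppose that (1.2) holds with $m_j\le Dj^D$ and that $\rho(A)<\infty$. Then (1.2) remains true with $\min(m_j,\rho(A))$ in place of $m_j$. With this sequence, Algorithm 5 reaches $F_k\le\varepsilon$, for $0<\varepsilon\le1$, in at most $C_n\sqrt{\rho(A)}\,\varepsilon^{-1/n}$ iterations. The constant again depends only on $n$, $B$, $D$, $q(a)$ and $d_*$.

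## 6. A Limit for All Polynomial Algorithms

It remains to see that the series in (5.1) is the right one. The proof below is Krein's classical argument for the non-density of polynomials (see [2]), applied to the function $1/(1+\mu\lambda)$.

**Theorem 10** *Let $1\le m_1\le m_2\le\cdots$ and $\sum m_j^{-1/2}<\infty$. In model (C) there is a point $a$ satisfying (1.2) whose projection has positive distance from $\{p(A)a:\ p\text{ a polynomial}\}$.*

**Proof** Take $\omega$ from (4.8), so that (1.2) holds. For a polynomial $p$, put $G=(1+\mu\lambda)p-1$ and $\psi=a(\lambda)^2/(1+\mu\lambda)^2$. Then $\|p(A)a-x^*\|^2=\int_1^\infty G^2\psi\,d\lambda$.

The harmonic measure of $\mathbb C\setminus[1,\infty)$ at $-1/\mu$ has the density

$$\varpi(\lambda)=\frac{\sqrt{1+1/\mu}}{\pi(\lambda+1/\mu)\sqrt{\lambda-1}} .$$

The Poisson inequality for the polynomial $G(1+y^2)$ in the upper half-plane, followed by Jensen's inequality, gives

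$$0=\log G(-1/\mu)^2\le\int_1^\infty\varpi\log G^2\,d\lambda\le\log\int_1^\infty G^2\psi\,d\lambda+\int_1^\infty\varpi\log\frac\varpi\psi\,d\lambda .$$

The last integral does not depend on $p$, and it is finite by (4.9) with $s=1/2$. *q.e.d.*

## 7. Discussion

Plane sections free the inside ball method from the spectral radius only under a condition on the point to be projected. On the scale $m_j=Dj^s$, the Lin-Han algorithm is undefined as soon as $A$ is unbounded. Algorithms 1–3 converge on the whole class exactly when $s\le1$. Smaller inside discs converge on it when $s\le2$, and no polynomial method does when $s>2$.

Several points are left open.

- The best variant in the experiments of [4] is damped, since its two coefficients add up to $0.9$. Theorem 3 covers it, but Theorem 6 does not. Damping could destroy the monotonicity (4.5), and we do not know the threshold of that variant.
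- The polynomial bound in (5.1) serves only to absorb the logarithmic losses of Lemma 8. A better ordering might remove it.
- Algorithm 5 needs the sequence $m_j$ as input, and we have not shown that the rate in Theorem 9 is optimal.
- All statements concern exact arithmetic, and we report no numerical experiments. Rounding errors need not satisfy (1.2), so their effect requires a separate study.
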